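# The Price of Favoring Self-loops: Optimal Small-loss Trade-offs for Weakly Observable Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a weakly observable feedback graph the minimax regret is of order $T^{2/3}$. Lee, Luo and Zhang (2020) observed that one can do better when the best arm has a self-loop, possibly at the expense of the other arms. We determine this expense on every graph.

Let $L_\star$ be the loss of the best arm, and let $H$ be the total loss of the cheapest set of arms that observes all loopless arms. Unless the graph is directed complete bipartite, the best overall bound compatible with regret $f(L_\star,H)$ in the favored case is $f+g$, where
$$g^2\,f(L_\star+g,H)=(L_\star+g)\,H .$$
This holds up to logarithmic factors and lower-order terms, for every $f$ satisfying mild growth conditions.

Hence the exponents of Lee et al. are optimal, and their bipartite graphs are the only ones without a trade-off. Their dependence on the losses can be improved. Regret $\tilde O(\sqrt{\alpha L_\star})$ in the favored case is possible on every observable graph, and its price is $H^{1/2}(L_\star/\alpha)^{1/4}+(H^2/\alpha)^{1/3}$, where $\alpha$ is the independence number of the self-loop arms. We also determine the trade-off between the regret at $L_\star=0$ and the worst-case regret.

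**Keywords:** feedback graphs, small-loss bounds, lower bounds, regret trade-offs.

## 1 Introduction

In bandits with graph feedback, a learner picks one of $K$ arms in each of $T$ rounds and sees the losses of its out-neighbors in a known directed graph. An arm without a self-loop does not reveal its own loss. Alon et al. (2015) showed that the minimax regret grows as $\sqrt T$ on strongly observable graphs and as $d^{1/3}T^{2/3}$ on weakly observable ones, where $d$ is a domination number.

Small-loss bounds replace $T$ by cumulative losses. On strongly observable graphs they are now understood up to logarithmic factors (Zhang et al., 2026). For weakly observable graphs, Lee et al. (2020) ruled out bounds in terms of $L_\star$ alone. They proposed bounds that favor the set $S$ of arms with a self-loop. For $\gamma\in[1/3,1/2]$, their regret is $L_{\mathcal D}^{1-\gamma}$ if the best arm is in $S$ and $L_{\mathcal D}^{(1+\gamma)/2}$ otherwise, where $L_{\mathcal D}$ is the average loss of a dominating set fixed in advance.

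Thus $\sqrt T$ for the favored arms costs $T^{3/4}$ for the others. They avoid this cost on directed complete bipartite graphs. To our knowledge, it was not known whether the cost is necessary, which graphs escape it, or whether the favored bound must involve $L_{\mathcal D}$.

**Table 1.** Each pair gives the regret when the best arm is in $S$, then the regret otherwise. Logarithms and dependence on $K$ are omitted, and $L_S$ is the loss of the best arm in $S$. Theorem 2 gives the matching lower bounds.

| Weakly observable graph | Lee et al. (2020) | This work |
|---|---|---|
| Not complete bipartite | $L_{\mathcal D}^{1-\gamma}$ and $L_{\mathcal D}^{(1+\gamma)/2}$ | $L_\star^{1-\gamma}$ and $\sqrt{HL_\star^{\gamma}}+H^{1/(2-\gamma)}$ |
| Complete bipartite | $\sqrt{L_\star}$ and $L_S^{2/3}$ | $\sqrt{L_\star}$ and $(L_\star H)^{1/3}+\sqrt H$ |
| Any, with no favored arm | $L_{\mathcal D}^{2/3}$ | $(L_\star H)^{1/3}+\sqrt H$ |

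We answer all three questions (see also Table 1). Call an arm *blind* if it fails to observe some loopless arm other than itself.

- (Section 3) Favoring even one blind arm forces the trade-off in the abstract. In particular, $\sqrt T$ on $S$ is compatible with $T^{2/3}$ overall only on directed complete bipartite graphs.
- (Section 4) One algorithm attains the whole trade-off without knowing $L_\star$ or $H$. Against every self-loop arm $i$ that is not blind, it also has regret $\tilde O(\sqrt{\alpha L_i}+K)$ at no cost.
- (Section 5) We sharpen the impossibility theorem of Lee et al. to a characterization. Among algorithms with $O(T^{2/3})$ worst-case regret, the best regret at $L_\star=0$ is of order $T^{1/3}$ if every two loopless arms are adjacent, and $T^{1/2}$ otherwise.

The algorithm starts with the arms that need no exploration. It moves to a costlier mode of play only after it has gained enough on those arms to pay for the move.

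**Related work.** The model is due to Mannor and Shamir (2011), and Lykouris et al. (2018) proved the first small-loss bounds for it. Trade-offs between comparators were studied for experts by Even-Dar et al. (2008), Koolen (2013) and Sani et al. (2014), and for bandits by Lattimore (2015). In those settings the learner sees its own loss. The rate $(L_\star T)^{1/3}+\sqrt T$ arises by tuning the label-efficient bounds of Cesa-Bianchi et al. (2005). The rate $\sqrt T$ at zero loss is familiar from apple tasting (Helmbold et al., 2000).

Our lower bound combines the independent-set construction of Alon et al. (2015), the unbalanced comparison of Lattimore (2015), and Bernoulli losses of small mean (compare Gerchinovitz and Lattimore, 2016). Our algorithm borrows its sampling rule from Zhang et al. (2026). The idea of financing aggressive play by earlier gains comes from Even-Dar et al. (2008).

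## 2 Problem Setup and Notations

The graph $G$ has vertex set $[K]$, with $K\ge2$ and $T\ge2K$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$ the learner plays $i_t$ and observes $\ell_{t,k}$ for each $k$ with $i_t\to k$. We write
$$L_i=\sum_t\ell_{t,i},\qquad L_\star=\min_iL_i,\qquad \mathrm{Reg}_i=\mathbb E\sum_t\ell_{t,i_t}-L_i,\qquad \mathrm{Reg}=\max_i\mathrm{Reg}_i .$$
The notations $\tilde O$ and $\tilde\Omega$ hide only absolute constants and powers of $\ln(KT)$.

**Observability.** We assume that every arm is observed by some arm. Let $S$ be the set of arms with a self-loop, $\bar S$ the set of *loopless* arms, and $\alpha$ the independence number of the subgraph on $S$. The graph is *weakly observable* exactly when it has a blind arm. It is *directed complete bipartite*, in the sense of Lee et al., exactly when no arm of $S$ is blind.

**Dominating sets.** A set $\mathcal D$ is *dominating* if it observes all of $\bar S$. Let $d$ be the smallest size of such a set, and let
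$$H=\max\Big\{1,\ \min_{\mathcal D\text{ dominating}}\ \sum_{k\in\mathcal D}L_k\Big\}.$$
On a weakly observable graph, $dL_\star\le H\le dT$. Every weakly dominating set of Lee et al. is dominating unless it is a single loopless arm. So $d$ is within one of the weak domination number. On complete bipartite graphs, $H\le\max\{1,L_S\}$.

**Admissible bounds.** A continuous function $f(\lambda,H)$ on $[0,\infty)\times[1,\infty)$, nondecreasing in both arguments, is *admissible* if:

1. $f(\lambda,H)\ge K+\sqrt{\alpha\lambda}$;
2. $f(c\lambda,cH)\le cf(\lambda,H)$ and $f(c\lambda,H)\le c^{2/3}f(\lambda,H)$ for all $c\ge1$;
3. $f(x,H)\le3x$ at $x=f(0,H)$.

The function may depend on $G$ and $T$. Examples are $K+\sqrt{\alpha\lambda}$ plus any one of $\lambda^{1-\gamma}$, $H^{1-\gamma}$ or a nonnegative constant. Another is
$$f_0(\lambda,H)=K+\sqrt{\alpha\lambda}+(\lambda H)^{1/3}+\sqrt H .$$

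**The price of a bound.** The *price* $\Pi_f(\lambda,H)$ is the solution $x>0$ of
$$\frac{x^2}{\lambda+x}\,f(\lambda+x,H)=H. \tag{1}$$
The left side increases strictly from $0$ to $\infty$, so the solution exists and is unique.

**Lemma 1.** *Let $f$ be admissible.*

*(a) If $y\ge f(\lambda,H)$ and $c\ge1$, then $f(\lambda+cy,H)\le6c^{2/3}y$.*

*(b) $(\lambda H)^{1/3}+\sqrt H\le5\big(f(\lambda,H)+\Pi_f(\lambda,H)\big)$.*

*(c) $\Pi_{f_0}\le2f_0$.*

*Proof.* We omit the argument $H$.

(a) The ratio $f(x)/x$ is nonincreasing and $y\ge f(0)$, so $f(y)\le3y$. Hence $f(\lambda+y)\le2\max\{f(\lambda),f(y)\}\le6y$. Now use $\lambda+cy\le c(\lambda+y)$.

(b) For $y=f(\lambda)+\Pi_f(\lambda)$, (1) and (a) give $(\lambda+y)H\le y^2f(\lambda+y)\le6y^3$. So $\lambda H\le6y^3$ and $H\le6y^2$.

(c) For $x=2f_0(\lambda)$ we have $(\lambda+x)H\le3f_0(\lambda)^3\le x^2f_0(\lambda+x)$. ∎

## 3 Lower Bounds for Weakly Observable Graphs

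We first show that the price must be paid as soon as one blind arm is favored.

**Theorem 2.** *Let $v$ be a blind arm, let $f$ be admissible, and let $\mu\ge1$. Suppose an algorithm has $\mathrm{Reg}\le\mu f(L_\star,H)$ whenever $v$ is the unique best arm. Then for all integers $0\le\lambda\le h$ with $2\le h\le T$, there is a loss sequence with $L_\star\le\lambda$ and $\max_kL_k\le h$, hence $H\le dh$, on which*
$$\mathrm{Reg}+f(\lambda,dh)\ \ge\ \frac{c_0\,\Pi_f(\lambda,dh)}{(\mu\ln K)^6}.$$
*Here $c_0>0$ is an absolute constant.*

The algorithm may even know $\lambda$ and $h$. Up to rounding, the pairs $(\lambda,dh)$ cover all possible values of $(L_\star,H)$.

For the proof, we hide a good arm among loopless arms that neither observe each other nor are observed by $v$. The learner can find it only by playing bad arms. It must do so even when no good arm is hidden, so the search is charged to the small budget of $v$. Details are in Appendix A.

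**Corollary 3.** *Suppose $G$ is not directed complete bipartite, and let $K+\sqrt{\alpha T}\le A\le B$. If an algorithm has regret at most $A$ whenever the best arm has a self-loop, and at most $B$ always, then $AB^2=\tilde\Omega(dT^2)$.*

Taking $A$ of order $T^{1-\gamma}$ shows that the exponent $(1+\gamma)/2$ of Lee et al. is optimal on every such graph. A single missing edge from $S$ to $\bar S$ is enough.

Theorem 2 also applies when no arm is favored. Suppose $\mathrm{Reg}=\tilde O(f)$ on all sequences, for an admissible $f$ and a weakly observable graph. Then $f(\lambda,dh)=\tilde\Omega(\Pi_f(\lambda,dh))$. By Lemma 1(b),
$$f(\lambda,H)=\tilde\Omega\big((\lambda H)^{1/3}+\sqrt H\big)\qquad\text{at }H=dh. \tag{2}$$

## 4 A Matching Algorithm

In this section we assume $S\neq\emptyset$. The learner draws $i_t$ from a distribution $\pi_t$ and uses the estimator
$$\hat\ell_{t,k}=\ell_{t,k}\,\mathbb 1\{i_t\to k\}/P_{t,k},\qquad P_{t,k}=\sum_{j\to k}\pi_{t,j},$$
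with $\hat\ell_{t,k}=0$ if $P_{t,k}=0$. We describe four components for a fixed exploration rate $\delta$ and then combine them.

### 4.1 Components

**Hedge with a fixed-point sampling rule.** On a set $V$ of arms, Hedge keeps the distribution
$$q_{t,j}\propto\exp\Big(-\eta\sum_{s<t}\hat\ell_{s,j}-\eta C\,\mathbb 1\{j\text{ is blind}\}\Big),$$
where the sum begins when Hedge is started. The *toll* $C\ge0$ is explained next. Put $w_j(p)=\frac12\sum_{k\in S:\,k\to j}p_k$ for $j\in S$, and $w_j(p)=\delta$ for $j\in\bar S$. Following Zhang et al. (2026), Hedge outputs a distribution $p_t$ on $V$ with
$$p_{t,j}\ \propto\ q_{t,j}\,\frac{w_j(p_t)+\nu}{w_j(p_t)+\eta},\qquad \nu=\eta/T. \tag{3}$$
A solution exists by Brouwer's theorem. We write $a_t=\langle p_t,\ell_t\rangle$ and $\hat a_t=\langle p_t,\hat\ell_t\rangle$.

**A toll on blind arms.** While the non-blind arms of $S$ hold half of the weight, they reveal $\bar S$ for free. We raise $C$ to keep it that way. A large toll certifies that the learner is well ahead of those arms, and this lead pays for exploration.

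**Stakes on loopless arms.** Each $u\in\bar S$ receives a probability $b_{t,u}$, which starts very small. It follows the Prod update (Cesa-Bianchi et al., 2007):
$$b_{t+1,u}=b_{t,u}\big(1+\theta(\hat a_t-\hat\ell_{t,u})\big). \tag{4}$$
When the stakes total $1/4$, the learner has gained about $1/(4\theta)$ over Hedge on $S$. This gain pays for running Hedge on all arms.

**Learning the dominating set.** We explore with the weights $\delta x_t$, where $x_t$ belongs to
$$\mathcal X=\Big\{x\in[\tfrac1{KT},1]^K:\ \sum_{k\to u}x_k\ge1\ \text{ for all }u\in\bar S\Big\}.$$
After each exploring round we take a mirror descent step with the log-barrier, as in Foster et al. (2016):
$$x_{t+1}=\arg\min_{x\in\mathcal X}\ \delta\langle x,\hat\ell_t\rangle+D(x,x_t),\qquad D(x,y)=\sum_k\Big(\frac{x_k}{y_k}-1-\ln\frac{x_k}{y_k}\Big). \tag{5}$$

### 4.2 Regret Bounds

> **Algorithm 1.** **Input:** $G$, $T$ and an admissible $f$.
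>
> Let $\iota=2\ln(12KT)$. Start with the guesses $\lambda=K$ and $\bar H=1$, and proceed in epochs.
>
> **Start of an epoch.** Set
> $$F=f(\lambda,\bar H),\quad \delta=\min\Big\{\frac F{\bar H},\frac1{4K}\Big\},\quad M=\sqrt{\lambda/\delta},\quad \theta=\frac1{32\iota(M+F)}.$$
> Reset $x=\mathbf 1$, $C=0$, and $b_u=\theta/K$ for $u\in\bar S$. Start Hedge on $S$ with $\eta=1/(8K+\sqrt{\alpha\lambda})$.
>
> If $\lambda\delta<1$, the epoch is *idle*: use $\pi_t=p_t$ and $\delta_t=0$ throughout. Otherwise run the following stages.
>
> **Stage 1, while $\|b_t\|_1<1/4$.** Before each round, raise $C$ continuously until the blind arms have $q_t$-mass at most $1/2$ or $C=4F\iota$. Set $\delta_t=\delta$ if $C=4F\iota$, and $\delta_t=0$ otherwise. Play from
> $$\pi_t=\big(1-\|b_t\|_1-\delta_t\|x_t\|_1\big)p_t+b_t+\delta_tx_t. \tag{6}$$
> Apply (4), and apply (5) if $\delta_t>0$.
>
> **Stage 2, for the rest of the epoch.** Start Hedge on $[K]$ with $\eta=1/M$ and no toll. Play from (6) with $b_t=0$ and $\delta_t=\delta$, and apply (5).
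>
> **After every round,** with sums taken over the current epoch:
> - If $\lambda<T$ and $\sum\hat a_t\ge\lambda$, double $\lambda$.
> - If $\bar H<KT$ and $\sum\delta_t\langle x_t,\hat\ell_t\rangle\ge2F+K\iota$, double $\bar H$.
>
> Either event ends the epoch.

**Theorem 4.** *For every admissible $f$, Algorithm 1 guarantees*
$$\mathrm{Reg}_i=\begin{cases}\tilde O\big(\sqrt{\alpha L_i}+K\big),& i\in S\text{ not blind},\\[2pt] \tilde O\big(f(L_i,H)\big),& i\in S\text{ blind},\\[2pt] \tilde O\big(f(L_i,H)+\Pi_f(L_i,H)+\sqrt{KL_i}\big),& i\in\bar S.\end{cases}$$

The proof is in Appendix B. For the best arm the last term is of lower order. Indeed, $\sqrt{KL_\star}\le L_\star^{2/3}+K^2$, and $L_\star^{2/3}\le5(f+\Pi_f)$ by Lemma 1(b) and $H\ge L_\star$. So Theorems 2 and 4 match up to logarithmic factors and an additive $K^2$.

**Power laws.** If $f$ is of order $a\lambda^{1-\gamma}$, then (1) reads $x^2\asymp(H/a)(\lambda+x)^\gamma$. Therefore
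$$\Pi_f\asymp(H/a)^{1/2}\lambda^{\gamma/2}+(H/a)^{1/(2-\gamma)}.$$
This gives the first row of Table 1. Both entries improve on Lee et al., because $L_\star\le H$ and $1/(2-\gamma)<(1+\gamma)/2$.

For $f=K+\sqrt{\alpha\lambda}$ and $H\ge2K^3$, (1) forces $\sqrt{\alpha(\lambda+x)}\ge K$. The formula then applies with $a=\sqrt\alpha$ and $\gamma=1/2$, and gives the price in the abstract. In particular, a $\sqrt{L_\star}$ bound for a blind arm forces regret of order $T^{2/3}$ *even when a loopless arm has zero loss*.

**The balanced choice.** By Lemma 1(c), the choice $f=f_0$ gives
$$\mathrm{Reg}=\tilde O\big((L_\star H)^{1/3}+\sqrt H+K^2\big),$$
which matches (2). The non-blind arms of $S$ keep their $\sqrt{\alpha L_i}$ bound. This gives the other two rows of Table 1. If $S=\emptyset$, the displayed bound follows by simulating an extra arm that observes only itself and always has loss one.

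**Remark.** The small initial stakes matter. The Bregman divergence in Appendix E of Lee et al. omits the linear terms of its entropy part. With half of the initial mass on $\bar S$, those terms add about $1/(2\bar\eta)$ to the bound for $S$, where $\bar\eta$ is their learning rate on $\bar S$. Theorem 4 does not use that analysis, and it confirms the exponents they state.

## 5 The Regret at Zero Loss

Admissible bounds cannot jump at $L_\star=0$, so (2) leaves room for algorithms that treat this case separately. Lee et al. proved that $\tilde O(1)$ regret at $L_\star=0$ forces nearly linear regret elsewhere. The full trade-off depends on the edges inside $\bar S$. Define
$$\zeta=\begin{cases}0,&\text{if every loopless arm observes every other loopless arm},\\ 1/2,&\text{if two loopless arms have no edge between them},\\ 1/3,&\text{otherwise}.\end{cases}$$

**Theorem 5.** *Let $G$ be weakly observable and $1\le A\le B$. Up to factors depending only on $K$, an algorithm with regret at most $A$ when $L_\star=0$ and at most $B$ always exists if and only if*
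$$B\ge T^{2/3},\qquad AB\ge T,\qquad A\ge T^{\zeta}.$$

The exponent $\zeta=1/3$ comes from a chain of checks. The learner plays one candidate, occasionally checks it with a second, and still more rarely pays to check the second. The proof is in Appendix C.

## Conclusions and Open Problems

A self-loop arm can be favored for free exactly when it observes every loopless arm. Otherwise the price is given by (1). We have not optimized the logarithmic factors or the additive $K^2$. It also remains open how much can be gained from finer statistics of the losses than $(L_\star,H)$, and what replaces (1) when the graph varies over time.

## Appendix A. Proofs for Section 3

Fix a blind arm $v$, and let $\sigma=24(1+\ln K)\log_2(8K^2)$. The first lemma adapts Lemma 8 of Alon et al. (2015).

**Lemma 6.** *There is a nonempty $U\subseteq\bar S\setminus\{v\}$ such that no arm of $U\cup\{v\}$ observes an arm of $U$, and every arm observes at most $\sigma|U|/d$ arms of $U$.*

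*Proof.* Let $X\ne\emptyset$ consist of the loopless arms other than $v$ that $v$ does not observe. Let $k\ge1$ be the least number of arms that together observe $X$. Adding $v$ and an observer of $v$ gives a dominating set, so $d\le3k$.

For nonempty $Y\subseteq X$, let $\Delta(Y)$ be the largest number of arms of $Y$ observed by one arm. Choose $Y$ to maximize $\rho=|Y|/\Delta(Y)\ge1$, and write $\Delta=\Delta(Y)$. Each step of the greedy cover of $X$ removes at least a $1/\rho$ fraction of the uncovered arms. Hence $k\le\rho(1+\ln K)$.

Sample each arm of $Y$ independently with probability $1/(2\Delta)$. Let $U$ consist of the sampled arms that observe no sampled arm. Since $Y$ has no self-loops, a sampled arm is kept with probability at least $1/2$. So $\mathbb E|U|\ge\rho/4$.

Let $r=\lceil\log_2(8K^2)\rceil$. The probability that some arm observes at least $r$ sampled arms is at most $K\binom\Delta r(2\Delta)^{-r}\le1/(8K)$. This event contributes at most $1/8$ to $\mathbb E|U|$. So some outcome outside it has $|U|\ge\rho/8$. In that outcome every arm observes at most $\log_2(8K^2)\le\sigma|U|/d$ arms of $U$. ∎

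**Lemma 7.** *Let $\lambda,h$ be as in Theorem 2, and let $A,g>0$ satisfy*
$$8A\le g\le h/32,\qquad Ag^2\le10^{-6}\,dh(\lambda+g)/\sigma .$$
*Suppose an algorithm has regret at most $A$ whenever $v$ is the unique best arm, $L_v\le\lambda+g$ and $\max_kL_k\le h$. Then it has regret at least $g/8$ on some sequence with $L_\star\le\lambda$ and $\max_kL_k\le h$.*

*Proof.* Take $U$ from Lemma 6, and call the arms not in $U\cup\{v\}$ *bad*. Put
$$n=\lfloor h/2\rfloor\ge h/3,\qquad p=\frac{\lambda}{16n},\qquad q=p+\frac{2g}n\le\frac12 .$$

*The environment $Q$.* In the first $n$ rounds, $v$ has loss $p+g/n$, the arms of $U$ have independent Bernoulli($q$) losses, and bad arms have loss one. In the next $n$ rounds, $v$ has loss zero and all other arms have loss one. All later losses are zero.

Since $L_v=\lambda/16+g<n$, the guarantee applies to every realization. The second block adds nonnegative regret against $v$. Counting plays in the first block, we get
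$$\tfrac12\,\mathbb E_QN_{\rm bad}+\tfrac gn\,\mathbb E_QN_U\le A .$$
Thus $Q(N_U>n/2)\le2A/g\le1/4$.

Let $O_u$ count the observations of $u$ in the first block. Only bad arms observe $U$, so some $u\in U$ has $\mathbb E_QO_u\le2A\sigma/d$. Put $m=\lfloor8A\sigma/d\rfloor$. By Markov's inequality, the event
$$E=\{N_u\le n/2,\ O_u\le m\}$$
has $Q(E)\ge1/2$.

*The environment $P$.* Change the mean of $u$ in the first block to $p$. We may generate the observed losses of $u$ by reading successive entries of an i.i.d. list. The event $E$ depends on this list only through its first $m$ entries. Moreover,
$$\mathrm{kl}(p,q)\le\frac{(q-p)^2}{q(1-q)}\le\frac{384\,g^2}{h(\lambda+g)} .$$
Pinsker's inequality gives
$$|P(E)-Q(E)|\le\sqrt{m\,\mathrm{kl}(p,q)/2}\le\sqrt{1536\cdot10^{-6}}<1/16 .$$

*Truncation.* Let $\tau$ be the first round in which the cumulative loss of $u$ reaches $\max\{\lambda,1\}$, or $n$ if that is earlier. Set all losses after $\tau$ to zero. Then $L_u\le\lambda$ and $\max_kL_k\le h$. Markov's inequality gives $P(\tau<n)\le1/16$.

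The event $\{t\le\tau\}$ is determined before round $t$. On it, every arm other than $u$ has mean loss at least $p+g/n$. So the expected regret against $u$ is at least
$$\frac gn\cdot\frac n2\cdot P(E,\ \tau=n)\ge\frac g2\cdot\frac38\ge\frac g8 .$$
Some realization attains this value. ∎

**Proof of Theorem 2.** Write $f(\cdot)=f(\cdot,dh)$ and $x=\Pi_f(\lambda,dh)$. Since $f\ge K\ge d$, (1) gives $x^2\le(h+x)h$, so $x\le2h$. Set
$$\epsilon=\frac{10^{-6}}{\mu\sigma},\qquad g=\epsilon x\le\frac h{32},\qquad A=\mu f(\lambda+x).$$
By (1),
$$Ag^2=\mu\epsilon^2(\lambda+x)dh\le\mu\epsilon(\lambda+g)dh=10^{-6}dh(\lambda+g)/\sigma .$$
If $8A\le g$, Lemma 7 gives a sequence with regret at least $\epsilon x/8$.

Otherwise $x<(8\mu/\epsilon)f(\lambda+x)$. If $x=cf(\lambda)$ with $c\ge1$, Lemma 1(a) gives $c\le(48\mu/\epsilon)^3$. So in this case $f(\lambda)\ge x/(48\mu/\epsilon)^3$, and the all-zero sequence suffices. Finally, $(48\mu/\epsilon)^3=O((\mu\ln K)^6)$. ∎

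**Proof of Corollary 3.** Apply Theorem 2 to a blind arm of $S$, with $f=A+\sqrt{\alpha\lambda}$, $\mu=1$ and $\lambda=h=T$. The price $x$ is at most $2T$, so $f(T+x)\le3A$. Then (1) gives $x^2\ge dT^2/(3A)$. Theorem 2 yields $3B\ge B+f(T)=\tilde\Omega(x)$. ∎

## Appendix B. Proofs for Section 4

We first fix an epoch and condition on the history before it. The algorithm has the following properties.

- We always have $\pi_t\ge p_t/2$ coordinatewise. So $P_{t,j}\ge w_j(p_t)\ge p_{t,j}/2$ for $j\in S$.
- Both learning rates lie in $[1/(18T),1]$. This holds because $K\le\lambda\le2T$, and $1/\delta\le M\le\lambda$ in a non-idle epoch.
- In a non-idle epoch, $P_{t,u}\ge\delta$ for every $u\in\bar S$.

The last property is immediate when $\delta_t=\delta$. To check it when $\delta_t=0$, write (3) as
$$z_tp_{t,j}=q_{t,j}\frac{w_j+\nu}{w_j+\eta},\qquad w_j=w_j(p_t),\quad 0<z_t\le1. \tag{7}$$
For $j\in S$ we have $w_j\ge p_{t,j}/2>0$, so (7) gives $p_{t,j}\ge q_{t,j}-2\eta$. When $\delta_t=0$, the non-blind arms have $q_t$-mass at least $1/2$. Since $\eta\le1/(8K)$, they have $p_t$-mass at least $1/4$. Each of them observes $u$, so $P_{t,u}\ge1/8\ge\delta$.

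It follows that $\hat a_t\le2K$ outside Stage 2, and $\hat a_t\le2K+1/\delta\le2\lambda$ in Stage 2. In an exploring round $P_{t,k}\ge\delta x_{t,k}$ for every $k$, so $\delta x_{t,k}\hat\ell_{t,k}\le1$. The stopping rules and optional stopping now give
$$\mathbb E\sum a_t\le3\lambda,\qquad \mathbb E\sum\delta_t\langle x_t,\ell_t\rangle\le2F+K\iota+K\le2F\iota. \tag{8}$$
If $\lambda\ge T$ or $\bar H\ge KT$, the corresponding bound holds directly. Both bounds also hold for the remainder of the epoch, conditionally on the history at any stopping time.

**Lemma 8.** *Consider one run of Hedge on $V$, with final toll $C$. For every $i\in V$, conditionally on the start of the run,*
$$\mathbb E\sum(a_t-\ell_{t,i})\le\frac{\ln K}\eta+1+3\eta\lambda\Big(8\alpha\iota+\frac{\mathbb 1\{V\ne S\}}\delta\Big)+\Big(\mathbb 1\{i\text{ is blind}\}-\frac12\Big)\mathbb E\,C .$$

*Proof.* Apart from the toll and the loopless arms, the argument is that of Zhang et al. (2026). Let $\Psi$ be $1/\eta$ times the logarithm of the total unnormalized weight. Initially $\Psi\le\ln K/\eta$. At the end, $\Psi\ge-\sum\hat\ell_{t,i}-C\,\mathbb 1\{i\text{ is blind}\}$.

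The derivative of $\Psi$ in the toll is minus the mass of the blind arms. The toll rises only while this mass exceeds $1/2$. So it lowers $\Psi$ by at least $C/2$ in total.

We have $\ln y\le y-1$ and $1-e^{-y}\ge y/(1+y)$ for $y>0$. So the loss update of round $t$ lowers $\Psi$ by at least $\sum_jq_{t,j}\hat\ell_{t,j}/(1+\eta\hat\ell_{t,j})$. By (7), the conditional expectation of this amount is
$$\sum_jq_{t,j}\ell_{t,j}\frac{P_{t,j}}{P_{t,j}+\eta\ell_{t,j}}\ \ge\ \sum_jq_{t,j}\ell_{t,j}\frac{w_j}{w_j+\eta}\ \ge\ z_ta_t-\frac1T .$$
Again by (7),
$$1-z_t=\sum_j\frac{q_{t,j}(\eta-\nu)}{w_j+\eta}\le\eta\sum_j\frac{p_{t,j}}{w_j+\nu}.$$

Loopless arms contribute at most $1/\delta$ to the last sum. For the arms of $S$ we use Lemma 5 of Alon et al. (2015). It concerns a directed graph on at most $K$ nodes with independence number $\alpha$, and weights $\omega_j\ge\varepsilon$ of total at most one, where $0<\varepsilon<1/2$. It states that
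$$\sum_j\frac{\omega_j}{\omega_j+\sum_{k\ne j:\,k\to j}\omega_k}\le4\alpha\ln\frac{4K}{\alpha\varepsilon}.$$
Take $\omega_j=p_{t,j}/2+\nu/(2K)$ on $S$. Then the arms of $S$ contribute at most $8\alpha\ln(8K^2/\nu)\le8\alpha\iota$. Summing over $t$ and using (8) proves the lemma. ∎

**Lemma 9.** *The expected regret of an epoch against arm $i$ is $\tilde O(\phi_i(\lambda,\bar H))$, where*
$$\phi_i=\begin{cases}K+\sqrt{\alpha\lambda},& i\in S\text{ not blind},\\ f,& i\in S\text{ blind},\\ f+\sqrt{\lambda\bar H/f}+\sqrt{K\lambda},& i\in\bar S.\end{cases}$$

*Proof.* Note that $M\le\sqrt{\lambda\bar H/F}+2\sqrt{K\lambda}$. In an idle epoch, Lemma 8 handles $i\in S$. For $i\in\bar S$, the learner's expected loss is at most $3\lambda<3M$. From now on the epoch is not idle.

*Stage 2.* Condition on this stage starting. By Lemma 8, (8) and $\alpha\le1/(4\delta)$, its regret against any arm is at most
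$$M\ln K+1+3(2\iota+1)M+2F\iota\le8\iota(M+F)=\frac1{4\theta}.$$

*Stage 1.* Here $\hat a_t$ and $\hat\ell_{t,u}$, for $u\in\bar S$, lie in $[0,1/\delta]$. Also $\theta\le\delta/2$. So each factor in (4) lies in $[1/2,3/2]$. By (6),
$$\langle\pi_t,\ell_t\rangle\le a_t-\sum_ub_{t,u}(a_t-\ell_{t,u})+\delta_t\langle x_t,\ell_t\rangle .$$
By (4), the middle sum is the conditional expectation of $(\|b_{t+1}\|_1-\|b_t\|_1)/\theta$. The initial stakes total at most $\theta$. Let $\beta\ge0$ be their final total.

Stage 1 explores only after the toll reaches $4F\iota$. By (8), its expected exploration cost is at most $2F\iota\Pr(C=4F\iota)\le\mathbb E\,C/2$. Hence
$$\mathbb E\sum_{\text{Stage 1}}\langle\pi_t,\ell_t\rangle\le\mathbb E\sum_{\text{Stage 1}}a_t+1-\frac{\mathbb E\beta}\theta+\frac{\mathbb E\,C}2 .$$

*Combining the stages.* Stage 2 starts only if $\beta\ge1/4$. So the term $-\mathbb E\beta/\theta$ cancels its regret. The regret of the whole epoch against $i$ is therefore at most
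$$\mathbb E\sum_{\text{Stage 1}}(a_t-\ell_{t,i})+1+\frac{\mathbb E\,C}2. \tag{9}$$
For $i\in S$, Lemma 8 bounds (9) by $\tilde O(K+\sqrt{\alpha\lambda})+4F\iota\,\mathbb 1\{i\text{ is blind}\}$.

For $i\in\bar S$, put $r_t=\hat a_t-\hat\ell_{t,i}$. Then $r_t^2\le(\hat a_t+\hat\ell_{t,i})/\delta=(2\hat a_t-r_t)/\delta$. The final stake of $i$ is at most one, and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. Thus
$$\ln\frac K\theta\ge\theta\sum r_t-\frac{\theta^2}\delta\sum(2\hat a_t-r_t).$$
Rearranging and using (8) gives $\mathbb E\sum r_t\le\theta^{-1}\ln(K/\theta)+6\theta M^2$. If $F\le T$, this bounds (9) by $\tilde O(M+F)$. If $F>T$, the claim is trivial. ∎

**Proof of Theorem 4.** There are $O(\iota)$ epochs. Let $\lambda'$ and $\bar H'$ be the last guesses, and put $m=K+L_i+\mathrm{Reg}_i$.

*The guess $\lambda'$.* The doubling rule gives $\lambda'\le K+2\sum_{t\le T}\hat a_t$. Since $a_t\le2\langle\pi_t,\ell_t\rangle$, we get $\mathbb E\lambda'\le4m$.

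*The guess $\bar H'$.* Let $x^\star\in\mathcal X$ equal one on a cheapest dominating set and $1/(KT)$ elsewhere. Then $\sum_kx^\star_kL_k\le2H$ and $D(x^\star,\mathbf 1)\le K\iota/2$.

In an exploring round, put $y_k=\delta x_{t,k}\hat\ell_{t,k}\in[0,1]$. The point $x_{t+1}$ is the Bregman projection of $(x_{t,k}/(1+y_k))_k$ onto $\mathcal X$. The generalized Pythagorean inequality gives
$$D(x^\star,x_{t+1})-D(x^\star,x_t)\le\delta\langle x^\star,\hat\ell_t\rangle-\sum_k\ln(1+y_k)\le\delta\langle x^\star,\hat\ell_t\rangle-\frac\delta2\langle x_t,\hat\ell_t\rangle .$$
Summing over an epoch yields
$$\sum\delta_t\langle x_t,\hat\ell_t\rangle\le2\delta\sum\langle x^\star,\hat\ell_t\rangle+K\iota .$$
So $\bar H$ is doubled only if $\sum\langle x^\star,\hat\ell_t\rangle\ge F/\delta\ge\bar H$. Hence $\bar H'\le1+2\sum_{t\le T}\langle x^\star,\hat\ell_t\rangle$ and $\mathbb E\bar H'\le5H$.

*Summing over epochs.* Each $\phi_i$ is nondecreasing in both arguments and satisfies condition 2 of admissibility. For the term $\sqrt{\lambda\bar H/f}$, this follows from the same two properties of $f$. Therefore
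$$\phi_i(\lambda',\bar H')\le\big(1+\lambda'/m+\bar H'/H\big)\,\phi_i(m,H).$$
Taking expectations and applying Lemma 9, we obtain
$$\mathrm{Reg}_i=\tilde O\big(\phi_i(K+L_i+\mathrm{Reg}_i,\,H)\big). \tag{10}$$

Let $y\ge K$ be the expression inside $\tilde O$ in the theorem. Then $\phi_i(L_i+y,H)=O(y)$. This follows from Lemma 1(a) for the term $f$, from (1) for the term $\sqrt{\lambda\bar H/f}$, and from $\alpha\le K\le y$ for the others.

Suppose $\mathrm{Reg}_i=cy$ with $c\ge1$. Then $m\le2c(L_i+y)$, so (10) gives $cy=\tilde O(c^{2/3}y)$. Hence $c=\tilde O(1)$. ∎

## Appendix C. Proofs for Section 5

**Proof of Theorem 5, necessity.** The bound $B=\Omega(T^{2/3})$ is the minimax lower bound of Alon et al. (2015).

Take a loopless arm $u$ and an arm $v\ne u$ that does not observe it. Give all other arms loss one, and call them bad. We compare a *silent* run, in which an arm has loss zero, with a *noisy* run, in which it has independent Bernoulli($\varepsilon$) losses. Both runs use the same internal randomness. If the silent run observes that arm $k$ times, then the two runs differ with conditional probability at most $\varepsilon k$.

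*The bound on $AB$.* Suppose $AB\le T/256$, and give $v$ loss $8B/T$ in every round. When $u$ is silent, $L_\star=0$. So $\mathbb EN_{\rm bad}\le A$ and $\mathbb E[T-N_u]\le T/8$. Thus $N_u\ge T/2$ with probability at least $3/4$.

Now make $u$ noisy with $\varepsilon=64B/T$. The runs differ with probability at most $\varepsilon A\le1/4$. The learner's expected loss is therefore at least $\varepsilon T/4=16B$, while $L_\star\le8B$. This is a contradiction.

*The bound on $A$.* If $\zeta>0$, we can choose $v$ loopless as well. Let both $u$ and $v$ be silent, so that $\mathbb EN_{\rm bad}\le A$.

Make only $u$ noisy, with $\varepsilon=1/(16A)$. This changes the run with probability at most $1/16$. It keeps $L_\star=0$, so $\mathbb EN_u\le16A^2$ in the noisy run. In the silent run, Markov's inequality therefore gives
$$\Pr(N_u>256A^2)\le\tfrac18,\qquad \Pr(T-N_v\le264A^2)\ge\tfrac34 .$$

If $\zeta=1/2$, choose $u$ and $v$ with no edge between them. The first inequality then holds for $v$ too, and so $T\le520A^2$.

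If $\zeta=1/3$, make only $v$ noisy, with $\varepsilon=1/(528A^2)$. On the event $T-N_v\le264A^2$, the runs agree with conditional probability at least $1/2$. Hence $A\ge\frac38\varepsilon(T-264A^2)$, which gives $T=O(A^3)$.

**Sufficiency.** Let $V$ be the set of arms for which no positive loss has been observed. While $V\ne\emptyset$, use the first applicable rule below until $V$ changes.

1. If $V$ contains an arm of $S$, play it.
2. If $V=\{u\}$, play an observer of $u$ with probability $1/B$, and $u$ otherwise.
3. If two arms of $V$ observe each other, play each with probability $1/2$.
4. If $u\to v$ for some $u,v\in V$, play an observer of $u$ with probability $1/(2A^2)$, play $u$ with probability $1/(2A)$, and play $v$ otherwise.
5. Otherwise fix $v\in V$. Play an observer of $v$ with probability $1/A$, and $v$ otherwise.

Once $V$ is empty, run Exp3.G, whose regret on a fixed weakly observable graph is $O(T^{2/3})$ (Alon et al., 2015).

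Suppose a rule plays $k\in V$ with probability $p$ and observes it with probability at least $w$. Each round with $\ell_{t,k}>0$ changes $V$ with probability at least $w$. So these plays cost at most $p/w$ in expectation before $V$ changes.

There are at most $K$ phases. In each, the named arms of $V$ cost at most $3A$, except under Rule 2. There the cost is at most $B$, and it is zero if $L_\star=0$.

It remains to count the observers. Rule 4 is used only if $\zeta\ge1/3$, and Rule 5 only if $\zeta=1/2$. So every rule in use plays its observer with probability at most $A/T$, for a total expected cost of at most $A$.

If $L_\star=0$, then $V$ never empties and the regret is $O(KA)$. In general the regret is $O(KA+B)$ plus that of Exp3.G. This is $O(B)$ up to a factor depending on $K$. ∎
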